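# The Price of Learning Separately in Monotone Decision-Dependent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-stage methods for decision-dependent games, in which each player fits a model to its own feedback and the players then run gradient play on the fitted game. The analysis of the second stage requires the fitted game to be monotone, a joint property that no player can check alone. We determine, up to constant factors, how many samples are needed to guarantee it. For strongly monotone games with Lipschitz gradients, learning separately costs a factor of the squared condition number over learning from pooled data. For merely monotone games, it changes the exponent of the sample complexity, and smoothness between orders two and four brings no benefit. A two-scale kernel estimator attains the upper bound. The lower bound covers all estimators and all sampling distributions, and it tolerates a limited message from a coordinator who knows the true game.

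## I. INTRODUCTION

In many competitive systems, the data that determine a player's cost respond to the decisions of all players. Demand at an electric vehicle (EV) charging station, for example, depends on the prices at every station. Such a system is modeled by a *decision-dependent game*, in which player $i\in\{1,\dots,n\}$ chooses $x_i$ to minimize
$$F_i(x)=\mathbb E_{z_i\sim D_i(x)}\,f_i(x,z_i), \tag{1}$$
and the distributional map $D_i$ is unknown.

Wood, Zamzam, and Dall'Anese [1] solve these games in three phases. The players deploy random decisions, each player fits a model to its own responses, and gradient play is run on the fitted costs $\hat F_i$. They bound $|\hat F_i-F_i|$ uniformly, and they prove convergence under the assumption that the *fitted* game is strongly monotone. They also observe that the choice of models must trade expressiveness against tractability.

This leaves a question between their learning and optimization phases. Suppose that the true game is strongly monotone. *How many samples do the players need in order to fit their costs separately and still obtain a monotone game?*

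With pooled data, monotonicity is free: one estimates the costs and selects a nearby monotone game. A single player cannot do this, since monotonicity is an inequality that combines the second derivatives of all the costs. The player could add a convex penalty or smooth with a nonnegative kernel, but both remedies introduce bias. We show that a suitable combination of these remedies is optimal among all procedures, and we compute its price.

### A. RELATED WORK

*Decision-Dependent Data.* Performative prediction was introduced in [2] and extended to games in [3]. Plug-in methods are analyzed in [4] for one player and in [1] for games, and their asymptotic efficiency is studied in [5]. In [1], tractability of the fitted game is a hypothesis. Our results give the statistical cost of ensuring it.

*Games.* Bemporad and Tatarenko [6] learn a monotone surrogate game by fitting the agents' costs together, which corresponds to our pooled benchmark. The restriction that each player uses only its own cost is the uncoupledness of Hart and Mas-Colell [7], applied here to estimation. We know of no earlier sample complexity separation between uncoupled and pooled learning of a monotone model.

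*Nonparametric Estimation.* The pooled rate below is Stone's uniform regression rate [8]. Korovkin's theory [9] limits the accuracy of positive *linear* operators by testing them on touching paraboloids. We borrow this test, but our estimators may be nonlinear, and the main new step is to hide the point of contact from both players. Our kernel is a two-bandwidth form of Tukey's twicing [10].

Communication constraints in regression are studied in [11], [12], where machines sample a common function. Here each player already holds all the data on its own function, and only the shape constraint is shared. Spreading the information in a message over independent subproblems is a standard device; see [13].

### B. CONTRIBUTIONS

- (i) We determine the minimax sample complexity of separate learning for every smoothness order $s\ge2$ and every permitted loss in the modulus of monotonicity.
- (ii) We give an optimal estimator that uses independent exploration and no communication.
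- (iii) We extend the lower bound to procedures that receive a message from an all-knowing coordinator.
- (iv) We show that separate learning suffers from the curse of dimensionality even when a fixed finite-dimensional model is almost correct.

### C. ORGANIZATION

Section II describes the setting. Section III states the main result and gives the estimator. Section IV presents the lower bound, and Section V applies the results to a charging market. All proofs are in the Appendix.

## II. Notation and Preliminaries

There are $n\ge2$ players, with $x_i\in\mathbb R^{d_i}$ and $d=\sum_i d_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B$ for the open unit ball of $\mathbb R^d$. For $s\ge2$, the Hölder norm $\|F\|_s$ is the maximum of the uniform norms of the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder seminorms of those of order $k$.

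The letters $c,C$ denote positive constants that depend only on $s,d_1,\dots,d_n$ and may change between lines. The symbol $\asymp$ means equality up to such constants.

We fix three functions in $C_c^\infty(\mathbb B)$:

- an even probability density $\varphi$;
- a kernel $\psi$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$;
- a cutoff $\chi$ with values in $[0,1]$ that equals one for $\|u\|\le1/2$.

We set $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $\psi_r=r^{-d}\psi(\cdot/r)$.

### A. Games

The game is played on $\mathcal X=[-1,1]^d$, and decisions may be sampled from the larger box $\Omega=[-3,3]^d$. The gradient map is $G=(\nabla_{x_1}F_1,\dots,\nabla_{x_n}F_n)$. It is $\alpha$-strongly monotone on a set if $\langle G(x)-G(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$ there. We allow $\alpha=0$, which is plain monotonicity.

**Definition 1.** (Admissible Games) A game belongs to $\mathcal G(s,\alpha)$ if:

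- (a) **Smoothness:** $\|F_i\|_s\le1$ on $\Omega$ for every $i$.
- (b) **Monotonicity:** $G$ is $\alpha$-strongly monotone on $\Omega$.
- (c) **Noise:** $f_i(x,z_i)-F_i(x)$ is $1$-sub-Gaussian under $D_i(x)$, for every $i$ and $x\in\Omega$. $\square$

By (a), $G$ is $C$-Lipschitz, so $1/\alpha$ is the condition number of the class up to constants.

### B. Learning Procedures

As in [1], a procedure draws public decisions $x^{(1)},\dots,x^{(m)}$ independently from a distribution $\nu$ on $\Omega$, chosen in advance. Player $i$ observes $z_i^{(j)}\sim D_i(x^{(j)})$, independently across rounds, and outputs a $C^1$ function $\hat F_i$ on $\mathcal X$. All rules are measurable. They may use the problem parameters and a shared random seed.

A procedure is *separate* if $\hat F_i$ depends only on $f_i$, the seed, the decisions, and player $i$'s responses. It is *pooled* if $\hat F_i$ may use every player's information. A procedure with *$B$ bits of advice* is a separate procedure in which, after sampling, all players also receive a message with at most $2^B$ possible values. The message may depend on the true game, the seed, and all the data. A $B$-bit conversation among the players is a special case.

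**Definition 2.** (Validity) A procedure *succeeds* if $\sup_{\mathcal X}|\hat F_i-F_i|\le\varepsilon$ for every $i$ and the fitted gradient map $\hat G$ is $(\alpha-\gamma)$-strongly monotone on $\mathcal X$. It is *valid* if it succeeds with probability at least $1-\delta$ on every game in $\mathcal G(s,\alpha)$. $\square$

Let $m_{\rm sep}$ and $m_{\rm pool}$ be the least sample sizes of valid separate and pooled procedures. Throughout, $0\le\gamma\le\alpha\le c$ and $0<\varepsilon\le c$ for a sufficiently small constant $c$.

### C. Probability Measures

Our lower bounds use *Gaussian games*, in which $f_i(x,z_i)=z_i$ and $D_i(x)=\mathcal N(F_i(x),1)$, independently across players. Suppose that $F_1$ is changed by a function $\Delta$ supported in a set $E$, with $|\Delta|\le\beta\le1$. The likelihood ratio $\Lambda$ of the new law of the data to the old one satisfies
$$\mathbb E\Lambda^2=\Big(\int e^{\Delta^2}d\nu\Big)^m\le\exp\big(2m\beta^2\nu(E)\big). \tag{2}$$
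We also use the standard inequality $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le{\rm KL}(\mathbb P\|\mathbb P')$. Mutual information is denoted by $I$, and logarithms are natural.

## III. Learning Monotone Games Separately

The price of separation is governed by two quantities:
$$\kappa=\max\Big\{1,\ \frac{\varepsilon^{1-2/s}}{\max\{\varepsilon,\gamma\}}\Big\},\qquad \mu=\min\Big\{\frac{s-2}{4},\ \frac1{s-2}\Big\},$$
with $\mu=0$ when $s=2$.

**Theorem 1.** (Price of Separate Learning) For every $s\ge2$ and $0<\delta\le\varepsilon^3$,
$$m_{\rm pool}\asymp\varepsilon^{-2-d/s}\log(1/\delta),\qquad m_{\rm sep}\asymp\kappa^{\,2+(d+4)\mu}\,m_{\rm pool}. \qquad\square$$

The table lists three cases, omitting the common factor $\log(1/\delta)$.

| Setting | Pooled | Separate |
|---|---|---|
| $s=2$, $\gamma=\alpha/2\ge\varepsilon$ | $\varepsilon^{-2-d/2}$ | $\alpha^{-2}\varepsilon^{-2-d/2}$ |
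| $2\le s\le4$, $\gamma=0$ | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-4-d/2}$ |
| $s\ge4$, $\gamma=0$ | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-(2s+d)/(s-2)}$ |

The first row concerns strongly monotone games with Lipschitz gradients, the setting of the optimization phase in [1]. Retaining half of the modulus costs the squared condition number, however small $\varepsilon$ is.

The other rows include merely monotone games. Between orders two and four, extra smoothness does not help separate learners. Beyond order four, they need as many samples as it takes to estimate the Hessians to accuracy $\varepsilon$. In general, the price is bounded exactly when $\gamma$ is at least of order $\varepsilon^{1-2/s}$.

### A. A Two-Scale Estimator

We introduce a tolerance $g$ for second derivatives, a coarse scale $H$, and a fine scale $h$:
$$g=\varepsilon^{1-2/s}/\kappa,\qquad H=\varepsilon^{1/s}\kappa^{1/2},\qquad h=\varepsilon^{1/s}\kappa^{-\mu}.$$
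Direct substitution gives $\varepsilon\le g\le\max\{\varepsilon,\gamma\}$, with $g=\max\{\varepsilon,\gamma\}$ when $\kappa>1$. It also gives $\sqrt\varepsilon\le h\le H\le1$ and
$$gH^2=\varepsilon,\qquad h^2=gH^{4-s}\ \ (s\le4),\qquad h^{s-2}=g\ \ (s\ge4), \tag{3}$$
$$g^{-2}h^{-d-4}=\kappa^{2+(d+4)\mu}\,\varepsilon^{-2-d/s}. \tag{4}$$

For a kernel $\mathcal K$, define
$$F_i^{\mathcal K}(x)=\frac{6^d}{m}\sum_{j=1}^m f_i(x^{(j)},z_i^{(j)})\,\mathcal K(x-x^{(j)}).$$

> **Algorithm 1: Separate Monotone Learning**
>
> **Input:** $m$ and a small constant $a>0$. Set $r=ah$.
>
> *Sampling.* Each player independently draws $m$ decisions uniformly from $[-3,3]^{d_i}$.
>
> *Learning.* Let $\mathcal K=\varphi_r+\psi_H-\varphi_r*\psi_H$ if $s<4$, and $\mathcal K=\psi_r$ if $s\ge4$. Player $i$ outputs
> $$\hat F_i(x)=F_i^{\mathcal K}(x)+\frac{\varepsilon}{2d}\|x_i\|^2 .$$

Convolution with $\varphi_r$ preserves monotonicity exactly. The coarse correction removes part of its bias while changing second derivatives by at most order $g$. The next lemma controls the noise.

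**Lemma 2.** (Kernel Concentration) Let $\varrho\in[\varepsilon,1]$, $t\in[\varepsilon^3,1]$, and $\delta\le\varepsilon^3$. Let $\mathcal K$ be a smooth kernel supported in $2\varrho\mathbb B$, whose derivatives of order $l\le3$ are bounded by $C\varrho^{-d-l}$. Under uniform sampling with $m\ge Ct^{-2}\varrho^{-d}\log(1/\delta)$, with probability at least $1-\delta/2$,
$$\sup_{\mathcal X}\big|\partial(F_i^{\mathcal K}-\mathcal K*F_i)\big|\le t\varrho^{-l}$$
for every $i$ and every partial derivative $\partial$ of order $l\le2$. $\square$

**Theorem 3.** (Monotone Approximation) If $\delta\le\varepsilon^3$ and $m\ge Cg^{-2}h^{-d-4}\log(1/\delta)$, then with probability at least $1-\delta$ Algorithm 1 succeeds and $\hat G$ is $C$-Lipschitz. $\square$

The proofs are in Appendices A and B. When $\gamma<\alpha$, Theorem 3 supplies Assumption 1 of [1] for the fitted game. Projected gradient play with a small constant step then converges linearly to its equilibrium. At that point, no player can lower its true cost by more than $2\varepsilon$.

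### B. The Pooled Benchmark

**Proposition 4.** (Pooled Learning) For $\delta\le\varepsilon^3$, we have $m_{\rm pool}\asymp\varepsilon^{-2-d/s}\log(1/\delta)$. This rate is attained with $\gamma=0$ by exchanging $C\varepsilon^{-d/s}$ bits. $\square$

The argument is classical, and Appendix C includes it for completeness.

## IV. Limits of Separate Learning

Number the scalar coordinates $u^1,\dots,u^d$ so that $u^1$ belongs to player 1 and $u^2$ to player 2. Let $\partial_a=\partial/\partial u^a$, let $v=(e_1+e_2)/\sqrt2$, and let $\Pi_i$ project onto player $i$'s coordinates. Adding a function $U$ to player $i$'s cost adds
$$M_i[U]=\tfrac12\big(\Pi_i\nabla^2U+\nabla^2U\,\Pi_i\big)$$
to the symmetrized Jacobian of $G$. For $i=1,2$,
$$v^\top M_i[U]\,v=L_iU,\qquad L_i:=\tfrac12\partial_i(\partial_1+\partial_2).$$

Monotonicity is most fragile where its defining inequality is tight. The following lemma constructs such a point $y$, which is determined by two costs together but which neither player can locate. Let $\mathcal P$ be the space of polynomials of degree at most three on $\mathbb R^d$.

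**Lemma 5.** (Hidden Contact Point) There are $w_1,w_2\in C_c^\infty(\mathbb B)$, constants $c_1,C_1>0$, and a random triple $(y,P_1,P_2)\in\mathbb R^d\times\mathcal P\times\mathcal P$ with $\|y\|\le1/4$ such that:

- (i) For $i=1,2$, the pair $(y,P_i)$ has a smooth, compactly supported density $\pi_i$.
- (ii) The matrix field $N=vv^\top+\sum_{i=1}^2M_i[w_i+\chi P_i]$ satisfies, for all $u\in\mathbb B$,
$$c_1\|u-y\|^2\le v^\top N(u)v\le C_1\|u-y\|^2,\qquad\|N(u)v\|\le C_1\|u-y\|. \qquad\square$$

To use the lemma, we lower $v^\top Nv$ slightly so that the inequality fails near $y$. We then restore it with a bump too small for player 1 to detect. A valid procedure must compensate for the apparent violation at $y$. Since neither player can locate $y$, it must compensate over a much larger region, and this destroys its accuracy.

**Theorem 6.** (Lower Bound with Advice) Suppose that $\kappa\ge C$ and $0<\delta\le1/2$, and set
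$$B_*=h^4H^{-d-4}=\varepsilon^{-d/s}\kappa^{-2-d/2-4\mu}.$$
Every valid procedure with $B$ bits of advice, for any sampling distribution, satisfies
$$m\ge c\,g^{-2}h^{-d-4}\,\log\frac{B_*}{B+2\delta\log(1/\delta)}. \qquad\square$$

The proofs are in Appendices D and E. For $\delta=\varepsilon^3$ and any fixed $\eta>0$, a message of $\varepsilon^\eta B_*$ bits therefore leaves the order of $m_{\rm sep}$ unchanged. At fixed $\kappa$, the threshold $B_*$ has the same order as the number of bits needed to describe the entire game.

The obstruction does not require a large hypothesis class.

**Corollary 7.** (Nearly Parametric Games) There is a fixed finite-dimensional space $\mathcal W$ of smooth functions and a constant $C_0$ with the following property. Restrict $\mathcal G(4,\alpha)$ to Gaussian games whose costs are within uniform distance $C_0\varepsilon^2$ of $\mathcal W$. For $\gamma=0$ and $\delta\le\varepsilon^3$,
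$$m_{\rm pool}\le C\varepsilon^{-2}\log(1/\delta),\qquad m_{\rm sep}\asymp\varepsilon^{-4-d/2}\log(1/\delta). \qquad\square$$

In the terminology of [1], this parametric class is $O(\varepsilon^2)$-misspecified in the Wasserstein-1 distance. Each player can learn its own cost at the parametric rate, but the players cannot also guarantee monotonicity at that rate.

## V. An Example on Electric Vehicle Charging

Consider the service-profit part of the charging model in [1]. Let $d_i=1$, let $p_i=(x_i+4)/7\in[1/7,1]$ be a normalized price, and set
$$f_i(x,z_i)=-p_iz_i+\tfrac{\lambda_i}{2}p_i^2,\qquad z_i\sim\mathcal N(\bar z_i(x),1),$$
where $\bar z_i$ is the unknown mean of the standardized demand.

Every cost $F_i$ arises in this way, from $\bar z_i=(\lambda_ip_i^2/2-F_i)/p_i$. The same formula converts $\hat F_i$ into a fitted demand model. Observing demand is equivalent to observing $\mathcal N(F_i(x),p_i^2)$. Thus the noise condition holds, and (2) holds with a larger constant in the exponent.

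Our lower bounds use Gaussianity only through (2), so Theorems 1 and 6 apply to this market. Consider operators who keep their demand data private and want a fitted game that retains half of the true modulus. For demand curves with Lipschitz gradients, they need order $\alpha^{-2}$ times as many price experiments, in the worst case, as operators who share their data.

## VI. CONCLUSIONS

We determined the sample complexity of fitting a monotone game when each player learns its own cost. The result quantifies the trade-off between expressiveness and tractability noted in [1].

The bounds concern monotonicity of the fitted model, and they do not rule out faster ways of finding an equilibrium without such a model. Our constants depend on the dimension, the matching bounds assume $\delta\le\varepsilon^3$, and sampling is allowed in a neighborhood of $\mathcal X$. The effect of confining samples to $\mathcal X$, and the exact trade-off for messages between $B_*$ and $\varepsilon^{-d/s}$ bits, remain open.

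## APPENDIX

### A. Proof of Lemma 2

Fix $i$, $x\in\mathcal X$, and $\partial$ of order $l\le2$. Write $Y_j=f_i(x^{(j)},z_i^{(j)})$. The variables $\xi_j=6^d\varrho^{\,l}Y_j\,\partial\mathcal K(x-x^{(j)})$ are independent with mean $\varrho^{\,l}\partial(\mathcal K*F_i)(x)$.

The kernel factor is nonzero with probability at most $C\varrho^d$. Given $x^{(j)}$, the variable $Y_j$ is sub-Gaussian with mean in $[-1,1]$. Hence $\mathbb E|\xi_j|^k\le k!\,C^k\varrho^{-d(k-1)}$ for $k\ge2$. By Bernstein's inequality, the average of the $\xi_j$ deviates from its mean by more than $t/2$ with probability at most $2e^{-cm\varrho^dt^2}$.

With probability at least $1-e^{-cm}$, we have $m^{-1}\sum_j|Y_j|\le C$. On this event the deviation is $C\varrho^{-d-1}$-Lipschitz in $x$. It then suffices to control it on a net of $\varepsilon^{-C}$ points. A union bound completes the proof, since $\log(1/\varepsilon)\le\log(1/\delta)$. $\square$

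### B. Proof of Theorem 3

For $\|F\|_s\le1$ and $\varrho\le1$, Taylor's theorem gives the following facts on $[-2,2]^d$:

- The error $F-\psi_\varrho*F$ is at most $C\varrho^s$ in absolute value, and its gradient is $C\varrho^{s-2}$-Lipschitz.
- If $s\le4$, the fourth derivatives of $\psi_\varrho*F$ are bounded by $C\varrho^{s-4}$.

Since $\varphi$ is even, we also have $|E-\varphi_r*E|\le Lr^2/2$ whenever $\nabla E$ is $L$-Lipschitz.

Define reference costs by $R_i=F_i$ if $s\ge4$ and $R_i=\varphi_r*F_i$ if $s<4$. Their gradient map is $G$ or $\varphi_r*G$, so it is $\alpha$-strongly monotone and $C$-Lipschitz on $\mathcal X$. We claim that, on $\mathcal X$,
$$|\mathcal K*F_i-F_i|\le Ca^2\varepsilon,\qquad\|\nabla^2(\mathcal K*F_i-R_i)\|\le Ca^2g. \tag{5}$$

For $s\ge4$, this follows from $h^{s-2}=g$ and $h^s=gh^2\le\varepsilon$. For $s<4$, put $W=\psi_H*F_i$ and $E=F_i-W$. Then
$$F_i-\mathcal K*F_i=E-\varphi_r*E,\qquad \mathcal K*F_i-R_i=W-\varphi_r*W.$$
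By (3), the first function is bounded by $Cr^2H^{s-2}=Ca^2\varepsilon$. The Hessian of the second is bounded by $Cr^2H^{s-4}=Ca^2g$. This proves (5).

Apply Lemma 2 with $t=a^2gr^2$ to the part of $\mathcal K$ at scale $r$. If $s<4$, apply it also to $\psi_H-\varphi_r*\psi_H$ at scale $H\ge r$. For fixed $a$ and small $\varepsilon$, the assumed sample size suffices. With probability at least $1-\delta$, (5) therefore holds with $F_i^{\mathcal K}$ in place of $\mathcal K*F_i$.

Choose $a$ so small that the cost errors are at most $\varepsilon/2$ and the gradient map of $(F_i^{\mathcal K}-R_i)_i$ is $(g/d)$-Lipschitz. The quadratic term in $\hat F_i$ adds at most $\varepsilon/2$ to the cost error and adds $\varepsilon/d$ to the modulus. The resulting modulus is at least $\alpha-(g-\varepsilon)/d\ge\alpha-\gamma$, and $\hat G$ is $C$-Lipschitz. $\square$

### C. Proof of Proposition 4

*Upper bound.* Use the kernel $\psi_r$ with $r=c\varepsilon^{1/s}$. By Lemma 2, the stated sample size lets every player estimate its cost within $\varepsilon/8$ with probability at least $1-\delta$.

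The unit Hölder ball has an $(\varepsilon/8)$-net in the uniform norm with at most $\exp(C\varepsilon^{-d/s})$ elements [14]. Each player announces the net point closest to its estimate, which is within $3\varepsilon/8$ of $F_i$. By a fixed rule, all players then select the same tuple of costs that satisfies (a) and (b) and lies within $3\varepsilon/8$ of the announcements. The true tuple qualifies, so such a tuple exists, and its error is at most $3\varepsilon/4$.

*Lower bound.* Take the Gaussian game with $F_i=(\alpha+c_0)\|x\|^2/2$, where $c_0$ is a small constant. Put $r=C\varepsilon^{1/s}\le1$. Among $\lfloor1/r\rfloor^d$ disjoint balls of radius $r$ in $\mathcal X$, choose one with $\nu$-mass at most $(2r)^d$, and call its center $o$.

Form a second game by adding $3\varepsilon\chi((x-o)/r)$ to $F_1$. If the constant in $r$ is large, the Hölder norm and Hessian of this bump are small, so both games are admissible. No output is accurate for both. Success for the second game thus has probability at least $1/2$ under its own law and at most $\delta$ under the first law. Cauchy–Schwarz and (2) give $1/4\le\delta\exp(Cm\varepsilon^2r^d)$, which proves the bound. $\square$

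### D. Proof of Lemma 5

*A contact point at the origin.* Choose $\vartheta\in C_c^\infty(\mathbb R)$ with small support such that $\vartheta'(0)=1$, $\vartheta'''(0)<0$, and $|\vartheta'(t)|<1$ for $t\ne0$. In particular, $\vartheta''(0)=0$. Set
$$w_1(u)=-\vartheta(u^1-u^2)\,\vartheta(u^2)\prod_{a\ge3}\vartheta'(u^a),$$
and obtain $w_2$ by exchanging $u^1$ and $u^2$. Then
$$L_1w_1=-\tfrac12\,\vartheta'(u^1-u^2)\prod_{a\ge2}\vartheta'(u^a),$$
and symmetrically for $L_2w_2$.

Let $N_0=vv^\top+M_1[w_1]+M_2[w_2]$ and $q_0=v^\top N_0v=1+L_1w_1+L_2w_2$. The function $q_0$ is nonnegative, vanishes only at $0$, and has a positive definite Hessian there.

Moreover, $N_0(0)v=0$. Indeed, the entries $(a,1)$ and $(a,2)$ vanish for $a\ge3$ because $\vartheta''(0)=0$. The upper $2\times2$ block has equal diagonal entries by symmetry. So $v$ is an eigenvector, with eigenvalue $q_0(0)=0$.

*Either player can move the contact point.* Define linear maps $\mathcal T_i:\mathcal P\to\mathbb R^{2d}$ by
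$$\mathcal T_iV=\big(M_i[V](0)\,v,\ \nabla L_iV(0)\big).$$
We show that $\mathcal T_1$ is onto; the argument for $\mathcal T_2$ is the same. For $V=u^1\langle b,u\rangle$, the second component vanishes, and
$$2\sqrt2\,M_1[V]v=(2b^1+b^2)e_1+b+\Pi_1b .$$
If this vector is zero, then $b^a=0$ for $a\neq1$, and then $4b^1=0$. So these polynomials attain every value of the first component.

Homogeneous cubics have zero first component. Since $L_1$ is a product of derivatives in two independent directions, it maps them onto all linear forms. Thus they attain every value of the second component.

*Randomization.* Let $\mathcal R_i$ be a linear right inverse of $\mathcal T_i$. Draw $y\in\mathbb R^d$, $\zeta\in\mathbb R^{2d}$, and $V_i^0\in\ker\mathcal T_i$ independently, with smooth densities supported in balls of a small radius $\tau$. Put $b(y)=(N_0(y)v,\nabla q_0(y))$, which is $O(\tau)$, and define
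$$V_1=\mathcal R_1(\zeta-b(y))+V_1^0,\qquad V_2=-\mathcal R_2\zeta+V_2^0,\qquad P_i=V_i(\cdot-y).$$
Each map $(y,\zeta,V_i^0)\mapsto(y,P_i)$ is a diffeomorphism. This proves (i).

Write $q=v^\top Nv$. Since $\chi=1$ near $y$ and $\mathcal T_1V_1+\mathcal T_2V_2=-b(y)$, we have $N(y)v=0$, $q(y)=0$, and $\nabla q(y)=0$. Also $N-N_0=O(\tau)$ in $C^2$. The upper bounds in (ii) follow from Taylor's theorem.

For small $\tau$, the function $q$ is uniformly strongly convex on a fixed ball about $0$ that contains $y$. It is bounded below by a positive constant on the rest of $\mathbb B$. This gives the lower bound in (ii). $\square$

### E. Proof of Theorem 6

We choose small constants $\theta,\lambda\in(0,1/2]$ first and a large constant $K$ last. In this proof, $C$ never depends on $K$. Assume $\kappa\ge K^3$, so that $\gamma\le g$, and set
$$\rho=Kh/H,\qquad A=Kg/\rho^2.$$
Since $h^2/H^2\le1/\kappa$, we have $\rho^2\le1/K$. By (3),
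$$A\le AH^{2-s}\max\{1,\rho^{4-s}\}\le1/K. \tag{6}$$

**Step 1: A random game.** Place $J=\lfloor1/H\rfloor^d\ge(2H)^{-d}$ disjoint cells $O_k=o_k+H\mathbb B$ in $\mathcal X$. Give each cell an independent copy $(y_k,P_{1,k},P_{2,k})$ of the triple in Lemma 5.

The density of $y_k$ is bounded, so Fubini's theorem gives $\mathbb E\,\nu(o_k+Hy_k+\rho H\mathbb B)\le C_2\rho^d\nu(O_k)$ for a constant $C_2$. Let $\sigma_k=\sigma_k(y_k)$ be the indicator of
$$\nu(o_k+Hy_k+\rho H\mathbb B)\le2C_2\rho^d\nu(O_k). \tag{7}$$
By Markov's inequality, $\mathbb P(\sigma_k=1)\ge1/2$.

Let $Q(u)=(u^1)^2$, so that $L_1Q=1$. Define
$$P'_{1,k}=P_{1,k}-\theta\rho^2\sigma_kQ,\qquad P'_{2,k}=P_{2,k},$$
$$U_{i,k}=w_i+\chi P'_{i,k},\qquad\Delta_k(u)=\theta\rho^4\sigma_k\,(\chi Q)\Big(\frac{u-y_k}{\rho}\Big).$$
For a small constant $c_0$, let
$$F^0(x)=\tfrac12x^\top\big(\alpha\,{\rm Id}+c_0({\rm Id}-vv^\top)+Avv^\top\big)x.$$
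Consider the Gaussian game in which all costs equal $F^0$, except that at $x=o_k+Hu\in O_k$,
$$F_1(x)=F^0(x)+AH^2\big(U_{1,k}(u)+\Delta_k(u)\big),\qquad F_2(x)=F^0(x)+AH^2U_{2,k}(u).$$
The bump $AH^2\Delta_k$ has height at most
$$\beta:=AH^2\rho^4=K\rho^2\varepsilon=K^3gh^2\le\varepsilon. \tag{8}$$

**Step 2: The game is admissible.** The perturbations in different cells have disjoint compact supports. By scaling and (6), their sum has Hölder norm at most $C/K$. So (a) holds for small $\alpha,c_0$ and large $K$.

Outside the cells, the Jacobian of $G$ is $\nabla^2F^0\succeq\alpha\,{\rm Id}$. In cell $k$, its symmetric part is $\alpha\,{\rm Id}+c_0({\rm Id}-vv^\top)+AN^+(u)$, where
$$N^+(u)=N(u)+\theta\rho^2\sigma_k\Big(M_1[\chi Q]\Big(\frac{u-y_k}\rho\Big)-M_1[\chi Q](u)\Big).$$
Write $\varrho=\|u-y_k\|$. If $\varrho\le\rho/2$, both arguments lie where $\chi=1$, and the added term vanishes. Otherwise its norm is at most $C\theta\rho^2\le4C\theta\varrho^2$.

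Fix $\theta$ so small that $v^\top N^+v\ge c_1\varrho^2/2$. We also have $\|N^+v\|\le C\varrho$ and $\|N^+\|\le C$. For $\xi=tv+\xi'$ with $\xi'\perp v$,
$$\xi^\top N^+\xi\ge\tfrac12c_1\varrho^2t^2-C\varrho|t|\|\xi'\|-C\|\xi'\|^2\ge-C\|\xi'\|^2.$$
Since $A\le1/K$, the term $c_0\|\xi'\|^2$ absorbs $CA\|\xi'\|^2$ for large $K$. This proves (b).

**Step 3: A cell about which the message says little.** Run a valid procedure on the random game, and let $\mathbb P$ be the joint law of all variables. Let $S$ be the indicator of success, and let $T$ be the pair consisting of the message and $S$. The entropy of $T$ is at most $B':=B+2\delta\log(1/\delta)$. We use the following collections of variables:

- $\mathcal V_0$ consists of the seed and the sampled decisions.
- For $i=1,2$, $\mathcal V_i$ consists of $\mathcal V_0$, player $i$'s responses, and all the polynomials $P'_{i,1},\dots,P'_{i,J}$.
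- $\Xi_k$ consists of $(y_k,P_{1,k},P_{2,k})$ and the responses of players 1 and 2 at the decisions in $O_k$.

Given $\mathcal V_0$, the $\Xi_k$ are independent. Passing to $\mathcal V_i$ reveals one function of each $\Xi_k$, together with independent responses outside the cells. So the $\Xi_k$ are independent given $\mathcal V_i$ for each $i=0,1,2$. It follows that $\sum_kI(\Xi_k;T\mid\mathcal V_i)\le B'$.

By Markov's inequality, we can fix a cell $k$ with
$$\nu(O_k)\le3/J,\qquad I(\Xi_k;T\mid\mathcal V_i)\le9B'/J\quad(i=0,1,2). \tag{9}$$

Let $\Lambda$ be the likelihood ratio that removes the bump in this cell from player 1's responses. It is a function of $(\mathcal V_0,\Xi_k)$, and it has conditional mean one given $\mathcal V_0$ and all the triples. By (2), (7), (8), and (9),
$$\mathbb E\Lambda^2\le\exp\big(CK^{d+6}\,m\,g^2h^{d+4}\big).$$
It therefore suffices to prove that $\mathbb E\Lambda^2>B_*/B'$. Suppose, for a contradiction, that $\mathbb E\Lambda^2\le B_*/B'$.

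Let $\mathbb P_i$ be the law of $(\mathcal V_i,\Xi_k,T)$ obtained by redrawing $T$ from its conditional law given $\mathcal V_i$. On these variables, ${\rm KL}(\mathbb P\|\mathbb P_i)=I(\Xi_k;T\mid\mathcal V_i)$, and $\Lambda$ has the same law under both measures. Factoring $d\mathbb P-d\mathbb P_i$ as a difference of squares and applying Cauchy–Schwarz gives
$$\int\Lambda\,|d\mathbb P-d\mathbb P_i|\le2\sqrt{I(\Xi_k;T\mid\mathcal V_i)\,\mathbb E\Lambda^2}\le6\sqrt{B_*/J}\le C\rho^2. \tag{10}$$

**Step 4: Success forces a correction at $y_k$.** For a function $F$ on $O_k$ and $i=1,2$, define
$$\ell_i(F)=H^{-2}\int F(o_k+Hu)\,(L_i\varphi_{\lambda\rho})(u-y_k)\,du.$$
Integration by parts shows that $\ell_1(\hat F_1)+\ell_2(\hat F_2)$ is an average, against a smooth probability density, of the distributional derivative of $\langle v,\hat G\rangle$ in direction $v$. On success, it is therefore at least $\alpha-\gamma$.

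Let $\bar F_i(x)=F^0(x)+AH^2U_{i,k}(u)$ be the costs on $O_k$ without the bump. Fix $\lambda$ so that $C_1\lambda^2\le\theta/4$. Lemma 5(ii) and $A\rho^2=Kg$ give
$$\ell_1(\bar F_1)+\ell_2(\bar F_2)\le\alpha+A\rho^2(C_1\lambda^2-\theta\sigma_k)\le\alpha+K\theta g\big(\tfrac14-\sigma_k\big).$$

Let $E_i$ be the function $\hat F_i-\bar F_i$, clipped to $[-2\varepsilon,2\varepsilon]$ and multiplied by $S$. It is determined by $(\mathcal V_i,T)$. By (8), clipping has no effect on success. Hence the variables $Z_i=\ell_i(E_i)$ always satisfy
$$Z_1+Z_2\ge-g+K\theta g\,S\big(\sigma_k-\tfrac14\big),\qquad|Z_i|\le\frac{C\varepsilon}{H^2\rho^2}=\frac{Cg}{\rho^2}. \tag{11}$$

Under $\mathbb P_0$, the variable $S$ is independent of $\Xi_k$ given $\mathcal V_0$. Also $\mathbb E[\Lambda(\sigma_k-\frac14)\mid\mathcal V_0]\ge\frac14$ and $\mathbb ES\ge\frac12$. Thus $\mathbb E_0[\Lambda S(\sigma_k-\frac14)]\ge\frac18$. Combining this with (10) and (11),
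$$\mathbb E[\Lambda(Z_1+Z_2)]\ge-g+K\theta g\big(\tfrac18-C\rho^2\big). \tag{12}$$

**Step 5: Neither player can supply the correction.** Fix $i\in\{1,2\}$. By (10) and (11),
$$\big|\mathbb E[\Lambda Z_i]-\mathbb E_i[\Lambda Z_i]\big|\le Cg.$$

Under the probability law $\Lambda\,d\mathbb P_i$, the triple in cell $k$ has its original law, its bump is absent from the responses, and $T$ is drawn from $\mathcal V_i$ alone. Player $i$'s responses then depend on this triple only through $P'_{i,k}$. Consequently, $E_i$ is independent of $y_k$ given $P'_{i,k}$.

Let $\bar E(P,\cdot)$ be the conditional mean of $E_i$ given $P'_{i,k}=P$ under this law. Choose a version that is defined for all $P$ and bounded by $2\varepsilon$. Put
$$\Psi(y,P)=\int\bar E(P,o_k+Hu)\,\varphi_{\lambda\rho}(u-y)\,du.$$
Then $|\Psi|\le2\varepsilon$. With $L_i$ acting on $y$,
$$\mathbb E_i[\Lambda Z_i]=H^{-2}\,\mathbb E\big[(L_i\Psi)(y_k,P'_{i,k})\big],\qquad H^{-2}|L_i\Psi|\le Cg/\rho^2.$$

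The pair $(y_k,P'_{2,k})$ has density $\pi_2$. The pair $(y_k,P'_{1,k})$ has density $\pi_1(y,P+\theta\rho^2\sigma_k(y)Q)$, which is within $C\rho^2$ of $\pi_1$ in $L^1$. Replacing the density by $\pi_i$ thus changes the expectation by at most $Cg$. Since $\pi_i$ is smooth and compactly supported, two integrations by parts in $y$ give
$$H^{-2}\Big|\iint\pi_i\,L_i\Psi\,dy\,dP\Big|=H^{-2}\Big|\iint(L_i\pi_i)\,\Psi\,dy\,dP\Big|\le\frac{C\varepsilon}{H^2}=Cg.$$

We conclude that $\mathbb E[\Lambda(Z_1+Z_2)]\le Cg$. As $\rho^2\le1/K$, this contradicts (12) for large $K$. $\square$

### F. Proofs of Theorem 1 and Corollary 7

Proposition 4 gives the pooled rate in Theorem 1. Theorem 3 and (4) give the upper bound on $m_{\rm sep}$.

For the lower bound, if $\kappa<K^3$, it is enough that $m_{\rm sep}\ge m_{\rm pool}$. Otherwise apply Theorem 6 with $B=0$. Since $B_*\ge h^4\ge\varepsilon^2\ge\delta^{2/3}$, the logarithm in that theorem is at least $\frac14\log(1/\delta)$ for small $\varepsilon$. This proves Theorem 1.

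For Corollary 7, take $s=4$ and $\gamma=0$. Then $g=\varepsilon$, $H=1$, and $h=\sqrt\varepsilon$, so Appendix E uses a single cell centered at the origin. Let $\mathcal W$ be spanned by the quadratic polynomials, $w_1$, $w_2$, and $\chi\mathcal P$. By (8), every cost in that construction is within $K^3\varepsilon^2$ of $\mathcal W$. The lower bound therefore holds on the restricted class with $C_0=K^3$, and Theorem 3 matches it.

For pooled learning, sample uniformly and estimate the coefficients of each $F_i$ in an orthonormal basis of $\mathcal W$ by sample means. The orthogonal projection onto $\mathcal W$ is bounded in the uniform norm. Thus $C\varepsilon^{-2}\log(1/\delta)$ samples give error at most $C\varepsilon^2+\varepsilon/16\le\varepsilon/8$ with probability at least $1-\delta$. The selection rule of Appendix C completes the proof. $\square$
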